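\documentclass[12pt]{article}
\title{A Separation of the Primal and Dual Barrier Functions\\ in Sparse Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Chol}{\mathrm{Chol}}
\newcommand{\Dual}{\mathrm{Dual}}
\newcommand{\Primal}{\mathrm{Primal}}
\newcommand{\Des}{\mathrm{Des}}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compare the costs of the two barrier functions of sparse semidefinite programming. The dual barrier is evaluated by a sparse Cholesky factorization. The primal barrier requires the determinant of a positive definite matrix completion, and Srijuntongsiri and Vavasis asked in 2004 whether it can be evaluated at the same cost. We show that it cannot, unless the exponent $\omega$ of matrix multiplication is $2$. If $\omega>2$, there are chordal patterns on which every algebraic algorithm for the primal barrier is slower by a polynomial factor than the fastest Cholesky factorization. The same holds for any other barrier function of the primal cone, and even for deciding whether a positive definite completion exists. We then show that no such gap occurs when the graph of the data is planar or excludes a fixed minor, regardless of the elimination ordering. For these graphs, one algorithm evaluates the primal barrier within a constant factor of the classical Cholesky operation count, and another does so within a factor $n^{o(1)}$ of the best possible algorithm for the dual barrier on the same pattern.
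\end{abstract}

\section{Introduction}

Consider symmetric $n\times n$ matrices $C,A_1,\ldots,A_m$ and a vector $b\in\mathbb{R}^m$. They define the primal and dual semidefinite programs (SDP)
\[
\begin{array}{ll}
\min_X & C\bullet X\\
\textrm{subject to:} & A_p\bullet X=b_p \textrm{ for all } p,\\
& X\succeq 0,
\end{array}
\qquad
\begin{array}{ll}
\max_{y,S} & b^Ty\\
\textrm{subject to:} & \sum_p y_pA_p+S=C,\\
& S\succeq 0.
\end{array}
\]
Let $G$ be the graph of the nonzero entries of the data, and let $F$ be the chordal graph obtained from $G$ by symbolic elimination. The slack $S$ has pattern $F$, so the \emph{dual barrier} $-\ln\det S$ is found by a sparse Cholesky factorization. The matrix $X$ is dense, but Fukuda et al.\ \cite{fukuda} showed that it suffices to keep the partial matrix $\bar X$ of its entries in $F$. The \emph{primal barrier} is then $-\ln\det\hat X$, where $\hat X$ is the positive definite completion of $\bar X$ with the largest determinant. Up to a sign in the argument and an additive constant, the two barriers are Legendre transforms of each other.

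Srijuntongsiri and Vavasis \cite{sv} built a primal-dual method from this pair. They obtained the gradient and the Hessian-matrix product of the dual barrier at the cost of one Cholesky factorization, and they asked whether the primal barrier is equally cheap. They showed that it is for block diagonal and banded patterns. For planar graphs ordered by nested dissection, their estimate was $O(n^{5/2})$, against $O(n^{3/2})$ for the factorization. Later, Andersen, Dahl, and Vandenberghe \cite{adv} gave multifrontal algorithms for both barriers on all chordal patterns. They found the two costs comparable on 128 test patterns, but described the cost of the main step of the completion algorithm as difficult to quantify. We know of no earlier result that separates the two costs.

Our main result is that a positive answer for all patterns would imply $\omega=2$, where $\omega$ is the exponent of matrix multiplication. (The best upper bound known to us is $9/4$ \cite{openai}.) For every $\epsilon>0$, we construct patterns $F$, whose number of entries $|F|$ is polynomial in a parameter $r$, on which Cholesky factorization takes $O(|F|r^{\epsilon})$ operations while the primal barrier requires $\Omega(|F|r^{\omega-2})$. The lower bound holds for all algorithms that use exact real arithmetic, square roots, and comparisons. It applies to every barrier function of the primal cone and to the membership test, so it cannot be avoided by another formula or another barrier.

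Our second result shows that the answer is positive when $G$ is planar or, more generally, excludes a fixed minor. It holds for every elimination ordering, including the minimum degree orderings used in \cite{adv,sv}. It also holds under both readings of ``the cost of Cholesky factorization'': the classical operation count, and the cost of the best algorithm for the given pattern. Thus, if $\omega>2$, the primal barrier is essentially as cheap as the dual one on a minor-closed class of graphs exactly when that class omits some graph.

The lower bound builds on two earlier ideas. Baur and Strassen \cite{baur} showed that the determinant is as hard as matrix multiplication. Andrews \cite{andrews} extended this to every nonzero polynomial in a determinantal ideal, using a degeneration to products of leading principal minors due to Andrews and Forbes \cite{af}. For one matrix and rational operations, his theorem can be applied to the denominator of the output. We need a bound that adds up over many matrices and permits square roots and comparisons, and we prove it with a degeneration of the same kind.

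Sections \ref{sec_prelim} and \ref{sec_sparse} review algebraic complexity and sparse matrices. Section \ref{sec_general} proves the separation, and Section \ref{sec_minor} gives the two algorithms for graphs with an excluded minor. Section \ref{sec_estimates} combines the results and explains what they leave open about the classical operation count.

\section{Preliminaries on algebraic complexity}
\label{sec_prelim}

\subsection{Model of computation}

An \emph{algorithm} for inputs of a fixed size is a finite computation tree over $\mathbb{R}$. An \emph{operation} applies $+$, $-$, $\times$, $\div$, or a square root to inputs, real constants, or earlier results. The inputs, constants, and results of a run are its \emph{values}. The algorithm may branch on whether a value is positive, zero, or negative. Its \emph{cost} is the largest number of operations on a path. Logarithms are allowed at the end: an output may have the form $g_0+\sum_t c_t\ln g_t$, where the $g_t$ are values and the $c_t$ are constants.

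\subsection{Matrix multiplication}

The \emph{rank} of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. The forms of \emph{border rank} at most $M$ are those in the Zariski closure, over $\mathbb{C}$, of the forms of rank at most $M$. This closure is defined by polynomials with rational coefficients. The product of an $a\times b$ and a $b\times c$ matrix corresponds to the form $\langle a,b,c\rangle=\sum x_{uv}y_{vw}z_{uw}$. Its \emph{asymptotic rank} is
\[
\mu(a,b,c)=\inf_{t\ge1}\ \bigl(\mathrm{rank}\,\langle a^t,b^t,c^t\rangle\bigr)^{1/t}.
\]
The function $\mu$ is symmetric and nondecreasing, $\mu(r,r,r)=r^\omega$, and $\mu(ta,tb,tc)\le t^3\mu(a,b,c)$ for positive integers $t$. See \cite{bcs} for this background.

For each $\epsilon>0$, a product with $a,b,c\le n$ can be computed in
\begin{equation}
\label{mmcost}
O_\epsilon\bigl(n^\epsilon\mu(a,b,c)\bigr)
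\end{equation}
operations. To see that the constant is independent of the shape, round $a,b,c$ up to powers of $z=\lceil n^{\epsilon/4}\rceil$. This increases $\mu$ by a factor of at most $z^3$ and leaves finitely many triples of exponents, for each of which the usual recursion loses at most another factor $O(z)$. Block recursion also computes the Cholesky factor of a dense $r\times r$ matrix, and the inverse of that factor, in $O_\epsilon(r^{\omega+\epsilon})$ operations.

We use two further results. The first is due to Sch\"onhage for square matrices, and for all shapes it follows from Strassen's spectral description of asymptotic rank.

\begin{thm}[Sch\"onhage \cite{schonhage}, Strassen \cite{strassen}]
\label{thm_sum}
The sum of $N$ copies of $\langle a,b,c\rangle$ in disjoint sets of variables has border rank at least $N\mu(a,b,c)$.
\end{thm}

\begin{thm}[Lotti and Romani \cite{lotti}]
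\label{thm_lr}
For every $\epsilon>0$ and every sufficiently large integer $\alpha$, we have $\mu(r,r,r^\alpha)\le r^{\alpha+1+\epsilon}$ for all $r$.
\end{thm}

The separation comes from the contrast between these theorems. Many products that share one factor can be computed in almost linear time, whereas many unrelated products cannot unless $\omega=2$.

\subsection{Cubic terms of a computation}

All of our operation counts are bounded from below through the next lemma, a variant of the classical relation between computations and rank \cite[Chapter 14]{bcs}.

\begin{lem}
\label{lem_cubic}
Let $K$ be a field of characteristic zero, and let $E$ be a finite set of variables divided into three groups. Suppose that $M$ operations are performed in $K[[E]]$, starting from affine functions of $E$. Suppose that all divisors and all results $g_1,\ldots,g_M$ have nonzero constant terms. Then for any $\gamma_t\in K$, the trilinear part of
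\[
\Phi=\sum_t\gamma_t\ln\bigl(g_t/g_t(0)\bigr)
\]
has rank at most $12M$ over $K$.
\end{lem}

\begin{proof}
Write $\ell(g)$ for the linear part of $g$, and let $g^*=g(0)+\ell(g)$. Let $\mathcal{I}$ be the ideal generated by $\ell(g)^2$ for each result $g$, by $\ell(u)\ell(v)$ for each product $g=uv$, and by $\ell(g)\ell(v)$ for each quotient $g=u/v$. There are at most $2M$ generators.

We claim that $g\equiv g^*$ modulo $\mathcal{I}$ for every value $g$, and argue by induction. Sums and products are immediate. If $g=u/v$, then $g^*v\equiv g^*v^*\equiv u^*\equiv gv$, and $v$ is a unit. If $g^2=u$, then $(g^*)^2\equiv u^*\equiv g^2$, and $g+g^*$ is a unit. This proves the claim.

It follows that $(g_t/g_t(0)-1)^2\in\mathcal{I}$, so $\Phi$ is congruent to a linear form. The generators are homogeneous of degree two. Hence the cubic part of $\Phi$ is a sum of at most $2M$ products of three linear forms. The trilinear part of each such product has rank at most six.
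\end{proof}

\section{Sparse factorization and completion}
\label{sec_sparse}

\subsection{Filled graphs}

Let $G$ have vertices $1,\ldots,n$, where $n\ge2$. Eliminate the vertices in this order, each time joining the remaining neighbors of the eliminated vertex to one another. The original and added edges form the \emph{filled graph} $F$. It is chordal, and every chordal graph is its own filled graph under a perfect elimination ordering. Let $U_i$ be the set of neighbors of $i$ in $F$ that are larger than $i$, and define
\[
C_i=U_i\cup\{i\},\qquad s_i=|C_i|,\qquad |F|=\sum_i s_i,\qquad T(F)=\sum_i s_i^2 .
\]
Each $C_i$ is a clique of $F$. A symmetric matrix with pattern $F$ has $|F|$ independent entries, and the classical algorithm factors it in $\Theta(T(F))$ operations.

In the \emph{elimination forest}, the parent of $i$ is $\min U_i$. Let $\Des(i)$ consist of $i$ and its descendants. We use the following standard facts \cite{liu}. Every member of $U_i$ is an ancestor of $i$, and $U_i\subseteq C_j$ when $j$ is the parent of $i$. The set $\Des(i)$ is connected in $G$, and $U_i$ is the set of vertices outside it that have a $G$-neighbor in it.

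\subsection{Maximum-determinant completion}

A partial matrix $\bar X$ with pattern $F$ is specified on the diagonal and on the edges of $F$. We write $\bar X[V,W]$ for a submatrix and $\bar X[V]$ for $\bar X[V,V]$.

\begin{thm}[Grone et al.\ \cite{grone}]
\label{thm_grone}
A partial matrix with chordal pattern $F$ has a positive definite completion if and only if its submatrix on each maximal clique of $F$ is positive definite.
\end{thm}

These partial matrices form an open convex cone, the \emph{primal cone}. By a \emph{barrier function} we mean any function on it that tends to $+\infty$ at every boundary point. For $\bar X$ in the cone, let
\[
\sigma_i=\frac{\det\bar X[C_i]}{\det\bar X[U_i]},\qquad L[U_i,i]=-\bar X[U_i]^{-1}\bar X[U_i,i],
\]
where $L$ is unit lower triangular and has no other nonzero entries. The maximum-determinant completion satisfies
\begin{equation}
\label{completion}
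\hat X^{-1}=L\,\mathrm{diag}(\sigma)^{-1}L^T,\qquad \det\hat X=\prod_i\sigma_i ,
\end{equation}
and $\hat X^{-1}$ is the gradient of $\ln\det\hat X$ with respect to $\bar X$ \cite[Sections 1.2 and 4.2]{adv}.

Let $\Primal(F)$ be the least cost of computing $\det\hat X$ from $\bar X$. For positive definite $S$ with pattern $F$, let $\Dual(F)$ and $\Chol(F)$ be the least costs of computing $\det S$ and the Cholesky factor of $S$. Both determinants depend on all entries, so
\begin{equation}
\label{trivial}
\min\{\Primal(F),\Dual(F)\}\ge |F|/2 .
\end{equation}
Also, $\Dual(F)\le\Chol(F)+n\le2\,\Chol(F)$.

\section{Computation of the primal barrier for general chordal patterns}
\label{sec_general}

Near the boundary of the primal cone, some value in the evaluation of a barrier must become very large or very small. We first show that this property alone is expensive for a product of semidefinite cones. We then embed such a product in a pattern that is cheap to factor.

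\subsection{Detecting the boundary of many cones}

Consider an algorithm whose input consists of symmetric $m\times m$ matrices $A_1,\ldots,A_N$, where $m\ge3$. Let $z$ list all their independent entries except the last diagonal entry of each matrix. Let $\Omega$ be a nonempty open box of values of $z$ on which the leading blocks of order $m-1$ are nonsingular. Let $\eta_j$ be the Schur complement of that block in $A_j$. We use $(z,\eta)$ as coordinates for the input and assume that the algorithm is defined on $\Omega\times(0,\infty)^N$.

Let $\Psi(z,\eta)$ be the maximum of $|g|$ and $1/|g|$ over the nonzero values $g$ of the run. The algorithm \emph{detects the boundary} if $\Psi\to\infty$ whenever one coordinate $\eta_j$ decreases to zero while the other coordinates stay fixed.

\begin{prop}
\label{prop_detect}
An algorithm that detects the boundary has cost at least $N\lfloor m/3\rfloor^\omega/12$.
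\end{prop}

The proof uses Hahn series. Fix a field $k$, finitely many variables $d$, and a lexicographic order on rational exponent vectors. The field $k((d))$ consists of the series $\sum c_\lambda d^\lambda$, with $c_\lambda\in k$, whose support is well ordered. The \emph{leading} exponent of a nonzero series is the least one in its support. A series is \emph{infinitesimal} if all its exponents are positive. Each coefficient of a product, or of a power series in an infinitesimal, is a finite sum. If $k$ is real closed or algebraically closed, so is $k((d))$; see \cite[Chapter 3]{adh}. A nonzero series has the form $cd^\lambda(1+u)$ with $u$ infinitesimal. Its inverse and its square roots, when they exist, have the form
\begin{equation}
\label{binomial}
c'\,d^{s\lambda}\sum_{t\ge0}\binom{s}{t}u^t,\qquad s\in\{-1,\tfrac12\},
\end{equation}
where $c'$ is the inverse or a square root of $c$.

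\begin{proof}
Let $M$ be the cost. We run the algorithm on matrices whose pivots have widely different orders of magnitude. We show that every pivot affects the order of magnitude of some value, and then extract $N$ matrix products from the logarithms of the values.

\medskip\noindent\emph{(i) The last pivots.}
Order the field $\mathbb{R}(z)$ so that $z$ is infinitesimally close to a point of $\Omega$. Let $k_0$ be its real closure, and let $H=k_0((\eta))$. The algorithm and $\Psi$ are semialgebraic. By Tarski's transfer principle, the algorithm is defined over $H$ and detects the boundary there. Consider its run on the input $(z,\eta)$, whose coordinates are now the variables themselves. We claim that, for each $j$, some value has a leading exponent $\lambda$ with $\lambda_j\ne0$.

Suppose this fails for $j$. Let $H_j$ be the ring of series in which all exponents of $\eta_j$ are nonnegative integers. It contains the inputs and constants. By (\ref{binomial}) and induction, it contains all values. For an exponent $\nu>0$, the substitution $\eta^\lambda\mapsto\eta^{\lambda+\lambda_j\nu}$ is a ring homomorphism from $H_j$ to $H$. It is well defined because every infinite sequence in a support has a subsequence along which both $\lambda$ and $\lambda_j$ are nondecreasing.

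This substitution preserves the leading term, and hence the sign, of every value. It therefore maps our run to the run in which $\eta_j$ is replaced by $\eta_j\eta^\nu$. On that run $\Psi$ is at most $2\Psi(z,\eta)$. But $\nu$ can be chosen to make $\eta_j\eta^\nu$ smaller than any given positive element of $H$. This contradicts detection of the boundary and proves the claim.

\medskip\noindent\emph{(ii) Expansion in all pivots.}
Write $A_j=L_jD_jL_j^T$, where $L_j$ is unit lower triangular, $D_j=\mathrm{diag}(d_{j1},\ldots,d_{jm})$, and $d_{jm}=\eta_j$. The entries of the $L_j$ below the diagonal and the pivots $d'=(d_{ji})_{i<m}$ are algebraically independent generators of $\mathbb{R}(z)$. Let $k$ be the algebraic closure of the field generated over $\mathbb{R}$ by the entries of the $L_j$. Order the exponents of $d'$ so that the ratios $d_{j,i+1}/d_{ji}$, $i<m-1$, are infinitesimal.

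The field $k((d'))$ is algebraically closed and contains $\mathbb{R}(z)$, so it contains a copy of $k_0$. Applying this embedding to coefficients maps $H$ into $K=k((d))$, where $d=(d',\eta)$ and the exponents of $\eta$ are compared first. The $\eta$-parts of leading exponents do not change, and now $d_{j,i+1}/d_{ji}$ is infinitesimal for every $i<m$. From here on we ignore the comparisons. We use only the equations $g=u\pm v$, $g=uv$, $g=u/v$, and $g^2=u$ that the values satisfy in $K$.

Call a pivot \emph{active} if it has a nonzero exponent in the leading term of some value. By (i), every $d_{jm}$ is active.

\medskip\noindent\emph{(iii) Every pivot is active.}
It suffices to show that if $x=d_{ji}$ is inactive, then so is $y=d_{j,i+1}$. Let $\ell$ be the $(i+1,i)$ entry of $L_j$, and write $L_j=L'(I+\ell e_{i+1}e_i^T)$. The $(i+1,i)$ entry of $L'$ is zero. Let $k'\subset k$ be the algebraic closure of the field generated over $\mathbb{R}$ by the entries of $L'$ and of the other matrices $L_{j'}$. Then $\ell$ is transcendental over $k'$. Moreover, $A_j=L'D'L'^T$, where $D'$ is obtained from $D_j$ by replacing the block $\mathrm{diag}(x,y)$ with
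\[
\Sigma=\begin{pmatrix}x&x\ell\\ x\ell&x\ell^2+y\end{pmatrix}.
\]

Divide a series into \emph{components} by fixing the total degree $\kappa$ in $x,y$ and the exponents of all other pivots. Let $\mathcal{R}$ be the set of series in which each nonzero component is a monomial in the other pivots times $\varphi(\Sigma)$, where $\varphi$ is a homogeneous polynomial over $k'$ in the three entries of $\Sigma$. Such a component has at most $\kappa+1$ possible terms. Thus a component of a product, or of a power series in an infinitesimal, receives only finitely many contributions. Consequently $\mathcal{R}$ is a ring, and it contains every power series over $\mathbb{Q}$ in one of its infinitesimals. It also contains the inputs and constants.

Take a nonzero $g\in\mathcal{R}$, and consider the component that contains its leading term. Write $\varphi=(\det\Sigma)^\beta\psi$, where the polynomial $\psi$ is not divisible by the determinant. Then $\kappa\ge2\beta$. A homogeneous polynomial that vanishes on the conic $(1,t,t^2)$ is divisible by the determinant, so $\psi(1,\ell,\ell^2)\neq0$. Since $\det\Sigma=xy$ and $y/x$ is infinitesimal, the leading term of $\varphi(\Sigma)$ is
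\[
\psi(1,\ell,\ell^2)\,x^{\kappa-\beta}y^\beta .
\]
If the exponent of $x$ is zero, then $\kappa=\beta=0$. In this case the leading term of $g$ involves neither $x$ nor $y$, and its coefficient lies in $k'$. By (\ref{binomial}), the inverse and both square roots of $g$ are then in $\mathcal{R}$.

If $x$ is inactive, this case applies to every nonzero value that lies in $\mathcal{R}$. By induction all values lie in $\mathcal{R}$, and $y$ is inactive.

\medskip\noindent\emph{(iv) Perturbation.}
Choose index sets $I_1<I_2<I_3$ in $\{1,\ldots,m\}$, each of size $h=\lfloor m/3\rfloor$. Let $E_j$ be a symmetric matrix with independent variables in the positions that join different sets, and zeros elsewhere. The three pairs of sets divide all these variables $E$ into three groups. Factor
\[
I+E_j=\tilde L_j\,\mathrm{diag}(p_{j1},\ldots,p_{jm})\,\tilde L_j^T
\]
over $\mathbb{Q}[[E]]$, with $\tilde L_j$ unit lower triangular, and let
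\[
\Delta_j=L_jD_j^{1/2}(\tilde L_j-I)D_j^{-1/2}.
\]
This matrix is strictly lower triangular and has no constant term in $E$. Each of its coefficients is a finite $k$-linear combination of the infinitesimals $(d_{ji'}/d_{ji})^{1/2}$, $i'>i$.

The partial derivatives with respect to the entries of the $L_j$ below the diagonal extend uniquely to $k$. Define $\theta:K\to K[[E]]$ by substituting $L_j+\Delta_j$ for $L_j$ and $d_{ji}p_{ji}$ for $d_{ji}$, that is,
\[
\theta\Bigl(\sum_\lambda c_\lambda d^\lambda\Bigr)=\sum_{\alpha}\frac{\Delta^\alpha}{\alpha!}\sum_\lambda(\partial^\alpha c_\lambda)\,d^\lambda p^\lambda ,
\]
where $\alpha$ runs over multi-indices. Only finitely many $\alpha$ contribute to a given monomial in $E$, so $\theta$ is well defined. By Leibniz's rule it is a ring homomorphism. It fixes $\mathbb{R}$, and the constant term of $\theta(g)$ is $g$. The terms with $\alpha\ne0$ carry infinitesimal factors. Hence, if $g\neq0$ has leading exponent $\lambda(g)$, then
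\begin{equation}
\label{reduction}
\theta(g)/g=p^{\lambda(g)}+(\textrm{a series in $E$ with infinitesimal coefficients}).
\end{equation}
The inputs are mapped to affine functions of $E$, because
\[
\theta(A_j)=L_jD_j^{1/2}(I+E_j)D_j^{1/2}L_j^T .
\]
After replacing zero results by the constant $0$, we may therefore apply Lemma \ref{lem_cubic} to the images of the remaining results $g_t$.

The leading term of an entry of $A_j$ involves only the pivot $d_{j1}$. By (iii), each pivot $d_{jw}$ with $w\in I_3$ thus occurs in the leading term of some $g_t$. Choose rational numbers $\gamma_t$, outside finitely many hyperplanes, so that $\Lambda=\sum_t\gamma_t\lambda(g_t)$ has $\Lambda_{jw}\ne0$ for all $j$ and all $w\in I_3$. The trilinear part of $\sum_t\gamma_t\ln(\theta(g_t)/g_t)$ has rank at most $12M$ over $K$. By (\ref{reduction}), it differs by infinitesimals from the trilinear part of $\sum_{j,i}\Lambda_{ji}\ln p_{ji}$.

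Now $p_{ji}$ is the ratio of the leading principal minors of $I+E_j$ of orders $i$ and $i-1$, and the cubic term of $\ln\det(I+Y)$ is $\mathrm{tr}(Y^3)/3$. The latter trilinear part is therefore
\begin{equation}
\label{tensor}
2\sum_{j=1}^N\ \sum_{u\in I_1,\,v\in I_2,\,w\in I_3}\Lambda_{jw}(E_j)_{uv}(E_j)_{vw}(E_j)_{uw}.
\end{equation}
The rational polynomials that define border rank at most $12M$ vanish on the form over $K$. Discarding infinitesimals shows that they vanish on (\ref{tensor}). After rescaling the variables $(E_j)_{uw}$, the form (\ref{tensor}) is a sum of $N$ disjoint copies of $\langle h,h,h\rangle$. Theorem \ref{thm_sum} gives $12M\ge Nh^\omega$.
\end{proof}

\subsection{Patterns that separate the two barriers}

Fix $\epsilon>0$. By Theorem \ref{thm_lr}, we can choose first $\alpha\ge2$ and then $\beta\ge2$, both integers, so that
\begin{equation}
\label{choice}
\mu(t,t,t^\alpha)\le t^{\alpha+1+\epsilon/2},\qquad \mu(t,t,t^\beta)\le t^{\beta+1+\epsilon/(2\alpha)}\qquad\textrm{for all } t.
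\end{equation}
For an integer $r\ge2$, let $k=r^\alpha$, $q=k/r$, and $p=k^\beta/r$. Take disjoint sets $R_1,\ldots,R_p,B_1,\ldots,B_q$ of $r$ vertices each, and let $B=B_1\cup\cdots\cup B_q$. Add one vertex $v_{ih}$ for each $i\le p$ and $h\le q$. The pattern $F_r$ has the maximal cliques
\[
R_i\cup B\qquad\textrm{and}\qquad\{v_{ih}\}\cup R_i\cup B_h .
\]
Listing the $v_{ih}$ first, then $R_1,\ldots,R_p$, and then $B$ gives a perfect elimination ordering. We have
\[
|F_r|=\Theta(pqr^2)=\Theta(k^{\beta+1}),
\]
which is polynomial in $r$.

Without the vertices $v_{ih}$, this is a block arrow pattern, and its factorization consists mostly of very long matrix products. Each $v_{ih}$ adds only a rank-one update to the factorization. On the primal side, however, it adds a constraint that depends on the inverse of a matrix built from its own block $\bar X[R_i,B_h]$.

\begin{thm}
\label{thm_main}
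For every $\epsilon>0$, the patterns $F_r$ have the following properties as $r\to\infty$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The Cholesky factor of $S$, the dual barrier, its gradient, and its Hessian-matrix product can be computed in $O_\epsilon(|F_r|\,r^\epsilon)$ operations.
\item Every algorithm that computes $\det\hat X$, evaluates a barrier function of the primal cone, or decides whether $\bar X$ has a positive definite completion has cost $\Omega(|F_r|\,r^{\omega-2})$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Eliminating all the $v_{ih}$ takes $O(pqr^2)$ operations. Next, for each $i$, factor the current diagonal block on $R_i$ and invert the factor. This takes $O(r^3)=O(rk)$ operations. The $k\times r$ block of the Cholesky factor below it is the product of a $k\times r$ and an $r\times r$ matrix. By (\ref{mmcost}) and (\ref{choice}), it costs $O_\epsilon(rk\cdot r^\epsilon)$. The total over all $i$ is $O_\epsilon(k^{\beta+1}r^\epsilon)$.

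Place these $p$ blocks side by side in a $k\times k^\beta$ matrix $W$. Their combined update to the block on $B$ is the single product $WW^T$. By (\ref{mmcost}) and (\ref{choice}), it also costs $O_\epsilon(k^{\beta+1}r^\epsilon)$. Factoring the last block takes $O(k^3)=O(k^{\beta+1})$ operations. The gradient and the Hessian-matrix product follow at a constant multiple of the total cost by reverse differentiation \cite{baur,sv}.

(ii) Let $N=pq$ and $m=r+1$. Index $N$ symmetric matrices of order $m$ by the pairs $(i,h)$, and write them as
\[
A_{ih}=\begin{pmatrix}I+Y_{ih}&w_{ih}\\ w_{ih}^T&a_{ih}\end{pmatrix}.
\]
Choose the box $\Omega$ so that $\|Y_{ih}\|_2<q^{-1/2}$ on it. Define a partial matrix by $\bar X[B]=I$ and
\[
\bar X[R_i\cup B_h\cup\{v_{ih}\}]=
\begin{pmatrix}I&Y_{ih}&w_{ih}\\ Y_{ih}&I&w_{ih}\\ w_{ih}^T&w_{ih}^T&2a_{ih}\end{pmatrix}.
\]
These assignments are consistent and specify every entry in $F_r$. Forming them from the $A_{ih}$ takes $Nm$ operations.

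The matrix $\bar X[R_i\cup B]$ is positive definite because $\sum_h\|Y_{ih}\|_2^2<1$. In the displayed matrix, the Schur complement of the first two blocks is
\[
2a_{ih}-2w_{ih}^T(I+Y_{ih})^{-1}w_{ih}=2\eta_{ih}.
\]
By Theorem \ref{thm_grone}, $\bar X$ is in the primal cone exactly when all $\eta_{ih}>0$. As one $\eta_{ih}$ decreases to zero, $\bar X$ tends to a boundary point.

Consider an algorithm of cost $M$ for one of the three tasks, preceded by the formation of $\bar X$. We claim that it detects the boundary. Otherwise $\Psi$ stays bounded along a sequence of inputs in which one $\eta_{ih}$ tends to zero. Pass to a subsequence along which the path is fixed and every value has a fixed sign and converges. Nonzero values have nonzero limits. Thus the output cannot be $\det\hat X$, which is positive and tends to zero. Nor can it be a barrier function, since $g_0+\sum_tc_t\ln g_t$ stays bounded. Finally, the limits of the values form a run along the same path at the boundary point. A membership test would therefore accept a partial matrix that has no positive definite completion. This proves the claim.

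Proposition \ref{prop_detect} gives $M+Nm\ge N\lfloor m/3\rfloor^\omega/12$. Since $\omega\ge2$, we conclude that $M=\Omega(pqr^\omega)=\Omega(|F_r|r^{\omega-2})$.
\end{proof}

\section{Computation of the primal barrier for graphs with an excluded minor}
\label{sec_minor}

Throughout this section, $\rho$ is a positive integer such that every simple minor of $G$ has at most $\rho$ times as many edges as vertices. One may take $\rho=3$ for planar graphs, and $\rho$ is bounded on every class that excludes a fixed minor \cite{mader}. The ordering is arbitrary, so $F$ itself may be very dense.

The patterns $F_r$ have many branches $v_{ih}$ whose large neighborhoods are drawn from few vertices. The following lemma rules this out. An \emph{antichain} is a set of vertices none of which is an ancestor of another in the elimination forest.

\begin{lem}
\label{lem_minor}
Let $\mathcal{A}$ be an antichain. The sets $U_i$, $i\in\mathcal{A}$, are disjoint from all the sets $\Des(i')$, $i'\in\mathcal{A}$. The bipartite graph that joins each $i\in\mathcal{A}$ to the members of $U_i$ is a minor of $G$.
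\end{lem}

\begin{proof}
If $U_i$ met $\Des(i')$, then $i'$ would be a proper ancestor of $i$. The sets $\Des(i)$, $i\in\mathcal{A}$, are disjoint and connected in $G$. Contract each of them to a vertex, whose neighborhood is then $U_i$.
\end{proof}

\subsection{Comparison with the classical factorization}

Given the Cholesky factor of a dense matrix of order $t$, we can append an index by a triangular solve, or delete an index by Givens rotations, in $O(t^2)$ operations. Such updates are used in \cite{adv,sv}. We apply them only along selected paths of the elimination forest and start afresh at the top of each path.

Link each vertex that has children to one child, chosen so that its subtree contains the largest value of $s_i$ among the subtrees of the children. The links divide the forest into paths. At the top vertex $i$ of a path, factor $\bar X[U_i]$ directly. Then descend the path, performing the following steps at each vertex $i$.
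\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Use the factor of $\bar X[U_i]$ to compute $\sigma_i$ and column $i$ of $L$ in (\ref{completion}).
\item Append $i$ to obtain a factor of $\bar X[C_i]$.
\item If the path continues to $i'$, delete the members of $C_i\setminus U_{i'}$ one at a time.
\end{enumerate}

\begin{thm}
\label{thm_classical}
For every ordering of $G$, the primal barrier, its gradient, and its Hessian-matrix product can be computed in $O(\rho\,T(F))$ operations and $O(|F|)$ space.
\end{thm}

\begin{proof}
Let $m_P$ be the largest $s_i$ on a path $P$, and let $t$ be the order of the current factor. A deletion costs $O(t^2)$ and lowers $t^3$ by at least $t^2$. Appending $i$ raises $t^3$ by at most $3s_i^2$. Hence the path costs $O(m_P^3+\sum_{i\in P}s_i^2)$, and we must bound $\sum_Pm_P^3$.

Let $s$ be a power of two. On each path with $m_P\ge s$, take the lowest vertex $i$ with $s_i\ge s$, and let $\mathcal{A}_s$ be the set of these vertices. No proper descendant $j$ of such a vertex has $s_j\ge s$, since otherwise the links would lead to a lower vertex of the path with this property. Thus $\mathcal{A}_s$ is an antichain. Let $n_s$ be the number of vertices $j$ with $s_j\ge s/2$. We claim that
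\begin{equation}
\label{antichain}
|\mathcal{A}_s|\le4\rho\,n_s/s .
\end{equation}
This is clear when $s\le4\rho$. Otherwise, for each $i\in\mathcal{A}_s$, keep the $s/2$ smallest members of $U_i$. Since $U_i$ is a clique of size at least $s-1$, each kept vertex $j$ has $s_j\ge s/2$. Lemma \ref{lem_minor} gives $|\mathcal{A}_s|s/2\le\rho(|\mathcal{A}_s|+n_s)$, which implies (\ref{antichain}). Summing over powers of two, we obtain
\[
\sum_Pm_P^3\le\sum_s(2s)^3|\mathcal{A}_s|\le32\rho\sum_j\ \sum_{s\le2s_j}s^2=O(\rho\,T(F)).
\]

Multiplying out (\ref{completion}) gives the gradient in $O(T(F))$ further operations. Only one dense factor is stored at a time, and it has at most $|F|$ entries. Differentiating the whole computation in forward mode, in one direction, gives a Hessian-matrix product with a constant factor increase in time and space.
\end{proof}

\subsection{Comparison with an arbitrary algorithm}

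Theorem \ref{thm_classical} does not yet exclude a gap like that of Theorem \ref{thm_main}, because $\Chol(F)$ can be much smaller than $T(F)$. We now compute $\det\hat X$ by rectangular matrix products and show that no algorithm for $\det S$ is much cheaper than these products. The lower bound is the following.

\begin{lem}
\label{lem_triangles}
Suppose that $F$ has a tripartite subgraph that is the union of $N$ edge-disjoint complete tripartite graphs, each with $a$, $b$, and $c$ vertices in the three respective classes. Suppose that every triangle of the subgraph lies in one of these $N$ graphs. Then both $\Dual(F)$ and $\Primal(F)$ are at least $N\mu(a,b,c)/12$.
\end{lem}

\begin{proof}
Let $f$ be the rational function $\det S$ or $\det\hat X$, and consider an algorithm of cost $M$ for it. By shrinking the set of inputs at each node, we find a nonempty open set on which the path is fixed and each value is analytic and either identically zero or nowhere zero. Let $E$ be symmetric, with a variable for each edge of the subgraph and zeros elsewhere. Group the variables by the pair of classes they join. For $Z$ in the open set, Lemma \ref{lem_cubic} shows that the trilinear part of $\ln f(Z+E)$ has rank at most $12M$.

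The coefficients of this form are rational functions of $Z$ that are regular at $I$. Hence the form at $Z=I$ has border rank at most $12M$. That form is $2\sum E_{uv}E_{vw}E_{uw}$, summed over the triangles of the subgraph. For $\det S$ this is the term $\mathrm{tr}(E^3)/3$. For $\det\hat X$ it follows from (\ref{completion}), because a triangle lies in $C_i$ but not in $U_i$ exactly when $i$ is its least vertex. Theorem \ref{thm_sum} completes the proof.
\end{proof}

The algorithm combines the heavy paths of Sleator and Tarjan \cite{sleator} with bisection of a known sequence of updates, a familiar device in dynamic matrix algorithms with lookahead (see \cite{sankowski}). This time, link each vertex to a child with the most descendants. The \emph{level} of a path is the number of other paths met on the way to the root. It is at most $\log_2n$, and the tops of the paths of one level form an antichain.

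For a path $i_1,\ldots,i_h$, listed from the top, consider the cliques
\[
(Q_1,\ldots,Q_{2h})=(U_{i_1},C_{i_1},\ldots,U_{i_h},C_{i_h}).
\]
Their vertices lie on the path or in $U_{i_1}$, and each vertex occurs in an interval of the list. Bisect the range $1,\ldots,2h$ recursively. For a node $J$ of the resulting binary tree, with parent $J^+$, let
\[
K_J=\bigcap_{t\in J}Q_t,\qquad W_J=K_J\setminus K_{J^+},\qquad V_J=\Bigl(\bigcup_{t\in J}Q_t\Bigr)\setminus K_{J^+},
\]
where $K_{J^+}=\emptyset$ at the root. Then $W_J\subseteq K_J\cap V_J$, and every entry of $\bar X[V_J,K_J]$ is specified. Also, $V_{J'}\subseteq V_J$ for each child $J'$ of $J$. Order $K_J$ with $W_J$ last, and let $L_J$ denote the Cholesky factor of $\bar X[K_J]$.

Node $J$ receives $\det\bar X[K_{J^+}]$ and the matrix $Y=\bar X[V_J,K_{J^+}]L_{J^+}^{-T}$. With the subscript $W$ selecting the rows in $W_J$, it computes
\[
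Z=\bar X[V_J,W_J]-YY_W^T
\]
and the Cholesky factorization $Z_W=RR^T$. The matrix $Z_W$ is the Schur complement of $\bar X[K_{J^+}]$ in $\bar X[K_J]$, so
\[
\det\bar X[K_J]=(\det R)^2\det\bar X[K_{J^+}],\qquad
\bar X[V_J,K_J]L_J^{-T}=\bigl(\,Y\ \ ZR^{-T}\,\bigr).
\]
The node passes this determinant and the required rows to its children. The leaves produce all the $\det\bar X[Q_t]$, and (\ref{completion}) then gives $\det\hat X$ in $O(n)$ more operations.

\begin{thm}
\label{thm_optimal}
For every $\epsilon>0$ and every ordering of $G$, this algorithm can be carried out in
\[
O_\epsilon(\rho^3n^\epsilon)\cdot\min\{\Dual(F),\Primal(F)\}
\]
operations. In particular, $\Primal(F)=O_\epsilon(\rho^3n^\epsilon\,\Chol(F))$.
\end{thm}

\begin{proof}
Let $M$ denote the minimum. A node with $W_J=\emptyset$ needs no operations. Any other node costs $O(|K_J||W_J||V_J|)$ with classical products, or $O_\epsilon(n^{\epsilon/2}\mu(|K_J|,|W_J|,|V_J|))$ by (\ref{mmcost}).

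Group these nodes by the level of their path, by their depth in the binary tree, and by the powers of two $a,b,c$ with
\[
a\le|K_J|<2a,\qquad b\le|W_J|<2b,\qquad c\le|V_J|<2c .
\]
Note that $b\le a$ and $b\le c$. There are $O(\log^5n)$ groups, so it suffices to show that a group costs $O_\epsilon(\rho^3n^{\epsilon/2}M)$. Fix a group, and let $N$ be its number of nodes.

We first show that the sets $V_J$ overlap little. If $v\in V_J$ and $J$ is not a root, then the interval of $v$ meets $J^+$ without containing it. This happens for at most two nodes $J^+$ of a given depth. Thus $v$ belongs to $V_J$ for at most four nodes of the group on any one path.

To compare different paths, apply Lemma \ref{lem_minor} to the tops of the paths of this level. Every subgraph of the bipartite graph has a vertex of degree at most $2\rho$. Repeatedly removing such a vertex, and directing its remaining edges outward, gives an orientation with all outdegrees at most $2\rho$. Obtain $V_J'$ and $W_J'$ from $V_J$ and $W_J$ by removing the at most $2\rho$ vertices to which the top of the path of $J$ points. A vertex on a path of this level occurs in the cliques of no other path of the level. Any other vertex lies in $V_J'$ only if it points to the top of the path of $J$. Hence
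\begin{equation}
\label{overlap}
\textrm{each vertex lies in $V_J'$ for at most $8\rho$ nodes $J$ of the group.}
\end{equation}

Suppose first that $b<1000\rho$, and use classical products. Each pair in $K_J\times V_J'$ is a specified position, so (\ref{overlap}) gives $\sum_J|K_J||V_J'|\le16\rho|F|$. The ranges $J$ on a path are disjoint, so $\sum_J|K_J|\le2|F|$. As $|V_J|\le|V_J'|+2\rho$, the group costs $O(\rho^2|F|)$. This is $O(\rho^2M)$ by (\ref{trivial}).

Now suppose that $b\ge1000\rho$. Allow a vertex $v$ the label $0$ and, for each node $J$ of the group with $v\in V_J'$, the labels $(J,1)$ and $(J,2)$. By (\ref{overlap}), there are at most $17\rho$ allowed labels. Independently give each vertex at most one label, choosing each allowed label with probability $\pi=1/(17\rho)$. Let $K_J''$, $W_J''$, and $V_J''$ consist of the vertices of $K_J$, $W_J'$, and $V_J'$ with labels $0$, $(J,1)$, and $(J,2)$, respectively.

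The sizes of these sets are binomial, with means at least $\pi a/2$, $\pi b/2$, and $\pi c/2$. Each mean exceeds $24$. By Chebyshev's inequality, each size falls below half its mean with probability at most $1/6$. Hence, for some labeling, at least $N/2$ nodes have sets of sizes at least
\[
a'=\lceil\pi a/4\rceil,\qquad b'=\lceil\pi b/4\rceil,\qquad c'=\lceil\pi c/4\rceil .
\]
For each of these nodes, trim the three sets to these sizes and take the complete tripartite graph on them. It is a subgraph of $F$, because $W_J\subseteq K_J\cap V_J$ and $\bar X[V_J,K_J]$ is specified.

The union of these graphs is tripartite according to the type of label. Every edge has an end whose label names its node, so the graphs are edge-disjoint. A triangle of the union contains adjacent vertices labeled $(J,1)$ and $(J',2)$. This forces $J=J'$, and all three edges then belong to the graph of $J$. Lemma \ref{lem_triangles} gives $N\mu(a',b',c')\le24M$. Therefore
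\[
N\mu(2a,2b,2c)\le(136\rho)^3N\mu(a',b',c')=O(\rho^3M),
\]
which is the required bound for the group.
\end{proof}

\section{Estimates of relative complexity}
\label{sec_estimates}

The results of the last two sections combine as follows.

\begin{thm}
Suppose that $\omega>2$, and let $\mathcal{G}$ be a minor-closed class of graphs.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\mathcal{G}$ omits some graph, then $\Primal(F)\le n^{o(1)}\Chol(F)$ for the filled graphs of all members of $\mathcal{G}$ under all orderings.
\item Otherwise, there is a $\delta>0$ such that $\Primal(F)\ge n^\delta\,\Chol(F)$ for infinitely many of these filled graphs.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Theorem \ref{thm_optimal} with $\rho$ bounded, and it does not need $\omega>2$. For (ii), take $\epsilon=(\omega-2)/2$ in Theorem \ref{thm_main}. The ratio of the two costs is $\Omega(r^{(\omega-2)/2})$, and $n$ is polynomial in $r$.
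\end{proof}

For a planar graph, nested dissection gives $T(F)=O(n^{3/2})$ and $|F|=O(n\log n)$ \cite{lipton}. Theorem \ref{thm_classical} therefore replaces the estimate $O(n^{5/2})$ of \cite{sv} by $O(n^{3/2})$, in the same space. For this particular ordering, the bound can also be reached by treating separators as dense blocks. The theorem shows that no special property of the ordering is needed.

Theorem \ref{thm_main} compares the best algorithms for the two problems. It does not exclude an $O(T(F))$ algorithm for the primal barrier on all patterns, because its lower bound is smaller than $T(F_r)$. Indeed, if $\omega=2$, then evaluating each determinant in (\ref{completion}) separately takes $T(F)^{1+o(1)}$ operations. We have only a conditional obstacle for this classical form of the question. It applies to methods that yield the individual clique determinants, as those of \cite{adv,sv} and of Section \ref{sec_minor} do.

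\begin{prop}
Suppose that all the determinants $\det\bar X[C_i]$ can be computed from $F$ and $\bar X$ in time $T(F)^{1+o(1)}$. Then a clique of size four in a graph with $k$ vertices can be detected in time $k^{3+o(1)}$.
\end{prop}

\begin{proof}
Let $A$ be the adjacency matrix, assume $k\ge4$, and let $\delta=k^{-5}$. Take a clique on $k$ vertices that carries the matrix $I+\delta A$. For each vertex $j$ of the graph, add a vertex, eliminated before the clique, that is adjacent to the neighborhood $N_j$ of $j$. Give it diagonal entry one and other entries zero. Then $T(F)=O(k^3)$. If $N_j$ spans $e_j$ edges and $t_j$ triangles, the clique of the added vertex has determinant
\[
\det(I+\delta A[N_j])=1-e_j\delta^2+2t_j\delta^3+\xi_j,\qquad |\xi_j|\le\sum_{i\ge4}(k\delta)^i<\delta^3 .
\]
All the $e_j$ can be found in $O(k^3)$ time. We can then test whether some $t_j$ is positive.
\end{proof}

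We know of no such algorithm for cliques of size four. The method of Eisenbrand and Grandoni \cite{eisenbrand} reaches this time only if $\mu(k,k,k^2)=k^3$.

\section{Concluding Remarks}

We showed that, unless $\omega=2$, the primal barrier of sparse semidefinite programming can be polynomially more expensive than the fastest Cholesky factorization on the same pattern. The difficulty belongs to the primal cone itself, since it is shared by every barrier function and by the membership test. When the graph of the data excludes a fixed minor, the difficulty disappears for every elimination ordering, and Cholesky updating along suitably chosen paths matches the classical factorization.

Several questions remain. Can $\det\hat X$ be computed in $O(T(F))$ operations for every chordal pattern? Our lower bound concerns a given pattern, so can the gap always be removed by adding fill that keeps the factorization cheap? The bound also concerns exact algorithms whose cost does not depend on the input values. Does it extend to iterative methods whose cost grows with the logarithm of the condition number? Finally, the exponent $\delta$ that our construction gives is small, and we do not know the largest possible ratio between the costs of the two barriers.

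\end{document}
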